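\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\title{Capacity and Optimal Signaling of Sleep-Wake Energy Harvesting Nodes with Small Processing Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An energy harvesting sensor node saves its processing energy by sleeping, but every sleeping slot forces zeros into its codeword. We find what these zeros cost on an AWGN channel. Fix the signal to noise ratio $P$ and the number $d$ of channel uses in a slot. Sleeping in a fraction $p\to0$ of the slots lowers the capacity by $p^{-1}\exp(-\kappa p^{-2/d})$, up to constant factors, where $\kappa=4\theta\tanh\theta\;\Gamma(1+d/2)^{2/d}$ and $\cosh\theta=1+1/P$. This gives the optimal sleep probability and the capacity as a constant processing energy tends to zero. In the same limits we determine the capacity achieving input. It lies on spheres whose radii are asymptotically proportional to the zeros of the Bessel function $J_{d/2}$, and for $d=1$ it approaches a lattice with Gaussian weights. We also disprove a conjectured capacity formula for inefficient storage: with no leakage and an efficiency close to one, it exceeds the capacity for every stationary ergodic harvest with a finite positive mean.
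\end{abstract}

\section{Introduction}
A sensor node that lives on harvested energy pays for more than radiation. Its processor and radio circuits draw power whenever it is awake, and it can avoid this only by sleeping. A sleeping node sends the symbol zero. The best input for an additive white Gaussian noise (AWGN) channel is Gaussian and is never zero. Thus sleep and rate are in conflict. A designer needs to know how much rate a given amount of sleep costs, how often the node should sleep, and what it should send when awake.

We answer these three questions when the sleep probability, or the processing energy, is small. The signal to noise ratio (SNR) is arbitrary but fixed. The node changes mode only between slots of $d$ channel uses, where $d$ is any fixed integer.

Earlier work on this system is as follows. With an ideal infinite buffer, a harvesting node attains the AWGN capacity at its mean harvest (\cite{rsv}, \cite{ozel}). Finite buffers are studied in \cite{shaviv}. Processing energy with Gaussian bursts on a fixed schedule is treated in \cite{glue}. Rajesh, Sharma and Viswanath \cite{rsv} let the sleep pattern carry information and express the capacity as a maximum over input distributions. They propose a density for the awake symbols, and report from computations that the node stops sleeping once its harvest is much larger than its processing energy. Their later paper \cite{rsv2} finds that the optimal input is discrete. Zhang, Li and Guo \cite{zlg} prescribe the sleep probability instead. For $d=1$ they prove that the optimal input is unique and has infinitely many mass points, and they evaluate the capacity numerically.

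Discreteness results of this kind go back to \cite{smith} and \cite{shamai}. They do not locate the mass points. Under an entropy constraint at high SNR, a discrete Gaussian is shown to be asymptotically optimal in \cite{girish}, where convergence of the true optimizer is left open. Wu and Verd\'u \cite{wv} show that Gauss--Hermite constellations approach capacity exponentially fast in their size. Those of odd size have a mass point at zero. For $d=1$ their bound therefore implies that sleeping with probability $p$ costs at most $\exp(-(\pi\log(1+1/P)+o(1))/p^2)$ at SNR $P$. The converse bounds in \cite{mwy} count mass points, and so do not apply to a sleep constraint.

To our knowledge the rate of decay of the loss due to sleep has not been determined, even for $d=1$. We find the loss up to a constant factor for every $d$. Our exponent is strictly larger than the one just quoted, and twice as large in the limit of high SNR. We deduce that the node always sleeps with positive probability, and that this probability decays only as $(\log(1/\alpha))^{-d/2}$ when the processing energy $\alpha$ tends to zero. We then obtain the limiting positions and probabilities of the spheres that carry the exact optimizer. Finally, a short separate argument refutes the conjecture of \cite{rsv} on inefficient storage.

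Several of our tools are borrowed. Quadrature rules are used as channel inputs in \cite{wv}, and are rescaled and reweighted by a Gaussian factor in \cite{ks} and \cite{kog}. Bounding an atom by the square of a reproducing kernel is the classical Christoffel function argument (\cite{szego}). The extremal problem that appears as our limit is due to Siegel \cite{siegel}.

Section \ref{model} sets up the model. Section \ref{duty} finds the loss for a given sleep probability and Section \ref{pe} optimizes this probability. Section \ref{dist} describes the optimal input. Section \ref{ineff} treats inefficient storage, and Section \ref{concl} summarizes.

\section{Model and notation}
\label{model}
In slot $k$ the node sends $X_k\in\mathbb R^d$ and the receiver gets $W_k=X_k+N_k$. The $N_k$ are \emph{iid} with the standard Gaussian density $\phi$ on $\mathbb R^d$. The harvest $\{Y_k\}$ is nonnegative, stationary and ergodic with mean $dP\in(0,\infty)$. It is independent of the message and the noise, and only the node observes it, causally. An awake node spends a constant processing energy $\alpha$ per channel use. Thus $x$ costs $b(x)=|x|^2+d\alpha1_{\{x\ne0\}}$. The buffer is infinite, starts empty, and obeys
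\[
b(X_k)\le E_k,\qquad E_{k+1}=E_k-b(X_k)+Y_k .
\]
The capacity in nats per channel use is
\begin{equation}
C=\frac1d\max\{I(X;W):E[b(X)]\le dP\}. \label{cap}
\end{equation}
For $d=1$ this is Theorem 2 of \cite{rsv}, and the dimension plays no role. The converse holds because the mean cost cannot exceed the mean harvest. For achievability take an \emph{iid} codebook with $E[b(X)]<dP$. The partial sums of $Y_k-b(X_k)$ are then a.s.\ bounded below. Hence a long enough initial sleep, of fixed length, makes the probability of ever running short arbitrarily small.

We also consider the duty cycle problem of \cite{zlg},
\begin{equation}
C(P,p)=\frac1d\max\{I(X;W):E|X|^2\le dP,\ \Pr[X=0]\ge p\}, \label{dc}
\end{equation}
and its loss $\Delta(P,p)=\frac12\log(1+P)-C(P,p)$.

Let $\gamma=\mathcal N(0,PI)$ and $q=\gamma*\phi$. For an input with law $\mu$ put $D_\mu=D(\mu*\phi\,\|\,q)$. Expanding $\log q$ gives
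\begin{equation}
\frac d2\log(1+P)-I(X;W)=D_\mu+\frac{dP-E|X|^2}{2(1+P)}. \label{gap}
\end{equation}

The constraint sets in \eqref{cap} and \eqref{dc} are convex and weakly compact. On them $h(W)$ is the uniform limit, as $t\to\infty$, of the upper semicontinuous functions $\frac d2\log(2\pi t)-D(\mu*\phi\,\|\,\mathcal N(0,tI))$. It is also strictly concave in $\mu$. So each problem has a unique maximizer, which is invariant under orthogonal maps. For $0<p<1$ both constraints in \eqref{dc} are tight. Otherwise we could scale the input up, or mix in a little of $\gamma$, without reducing $I(X;W)$.

Define $\theta>0$ by $\cosh\theta=1+1/P$, and put
\[
\nu=\frac d2,\qquad \lambda=e^{-\theta},\qquad \tau=\tanh\theta,\qquad \kappa=4\theta\tau\,\Gamma(\nu+1)^{1/\nu},\qquad m=m(p)=\tau\Big(\frac{\Gamma(\nu+1)}p\Big)^{1/\nu}.
\]
Then $P=2\lambda/(1-\lambda)^2$, $\tau=(1-\lambda^2)/(1+\lambda^2)$ and $\lambda^{4m}=\exp(-\kappa p^{-2/d})$.

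We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. In Sections \ref{duty}--\ref{dist}, $d$ is fixed and all estimates are uniform for $P$ in a compact subset of $(0,\infty)$. The norm of $L^2(q)$ is $\|\cdot\|_q$.

\section{Capacity for a Given Sleep Probability}
\label{duty}
In this section we evaluate $\Delta(P,p)$. We first collect standard facts about the Laguerre polynomials, which are defined by
\begin{equation}
\sum_{k\ge0}L_k^{(a)}(s)y^k=(1-y)^{-a-1}e^{-sy/(1-y)}. \label{gf}
\end{equation}
Let $\omega$ be the law with density $s^{\nu-1}e^{-s}/\Gamma(\nu)$ on $s>0$. Write $L_k=L_k^{(\nu-1)}$ and $R_n=L_n^{(\nu)}=\sum_{k\le n}L_k$. Put $b_k=L_k(0)\asymp(k+1)^{\nu-1}$ and $B_n=R_n(0)=\binom{n+\nu}{n}$.

\emph{Orthogonality} (\cite{szego}, Ch.~5; \cite{as}, 22.14): The $L_k$ form an orthogonal basis of $L^2(\omega)$ with $\int L_k^2d\omega=b_k$. Also $\int R_n^2d\omega=B_n$, $\int sR_n^2d\omega=\nu B_n$, and
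\begin{equation}
|L_k(s)|\le\max(2,b_k)\,e^{s/2},\qquad s\ge0. \label{lb}
\end{equation}

\emph{Gauss--Radau rule of order $n$} (\cite{szego}, \cite{gautschi}): Let $s_0=0$ and let $s_1<\dots<s_n$ be the zeros of $R_n$. These lie in $(0,4n+2\nu+2]$. Put
\begin{equation}
A_0=\frac1{B_n},\qquad A_j=\frac{\nu B_n}{(s_jR_n'(s_j))^2}\quad(j\ge1). \label{wts}
\end{equation}
Then $\sum_jA_jg(s_j)=\int g\,d\omega$ for polynomials $g$ of degree at most $2n$. If $g^{(2n+1)}\ge0$ on $[0,\infty)$, the sum is at most the integral.

\emph{Howell's formula} (\cite{gr}, 8.976): With $a_j=\binom{2j}{j}4^{-j}$,
\begin{equation}
R_n(s)^2=\sum_{j=0}^na_ja_{n-j}\frac{B_n}{B_j}L^{(2\nu)}_{2j}(2s). \label{howell}
\end{equation}

\emph{Growth away from the zeros} (\cite{van}): Write $\xi=2+z+1/z$ with $|z|>1$, and $\Xi(\xi)=\log z+1+1/z$. For fixed $a>-1$ and $n\to\infty$, uniformly on compact subsets of $\mathbb C\setminus[0,4]$,
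\begin{equation}
|L_n^{(a)}(n\xi)|\asymp n^{-1/2}e^{n\,\mathrm{Re}\,\Xi(\xi)}. \label{outer}
\end{equation}

We describe an input $x$ by $s=|x|^2/(2\tau P)$ and an output $w$ by $u=\tau|w|^2/2$. Let $\rho(s)=\tau^{-\nu}e^{-(1-\tau)s}$, so that $\int\rho(s)g(s)\,d\gamma=\int g\,d\omega$. Define
\[
f_k(x)=\rho(s)L_k(2s),\qquad F_k(w)=(1-\lambda)^{-\nu}\lambda^{-k}e^{-\lambda u/(1+\lambda)}L_k(u).
\]
The next lemma shows that this scaling diagonalizes the channel.

{\bf Lemma 1} We have $\phi*F_k=f_k$. The $F_k$ form an orthogonal basis of the radial functions in $L^2(q)$, and
\[
\|F_k\|_q^2=(1-\lambda^2)^{-\nu}b_k\lambda^{-2k},\qquad \|F_k\|_\infty\lesssim(k+1)^{-1/2}\lambda^{-2k}.
\]

{\bf Proof:} For small $y$, \eqref{gf} gives $\sum_kF_k(w)(\lambda y)^k=[(1-\lambda)(1-y)]^{-\nu}e^{-a|w|^2/2}$, where
\[
a=\frac{(1-\lambda)(\lambda+y)}{(1+\lambda^2)(1-y)},\qquad 1+a=\frac{(1+\lambda)(1-\lambda y)}{(1+\lambda^2)(1-y)},\qquad \frac a{1+a}=\frac1{\tau P}\Big(1-\tau+\frac{2\lambda y}{1-\lambda y}\Big).
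\]
Convolution with $\phi$ maps $e^{-a|w|^2/2}$ to $(1+a)^{-\nu}e^{-a|x|^2/(2(1+a))}$. So it maps the sum to
\[
\rho(s)(1-\lambda y)^{-\nu}e^{-2s\lambda y/(1-\lambda y)}=\sum_kf_k(x)(\lambda y)^k .
\]
Comparing coefficients gives the first claim.

Under $q$ the density of $u$ with respect to $\omega$ is $(\frac{1-\lambda}{1+\lambda})^\nu e^{2\lambda u/(1+\lambda)}$. Orthogonality, completeness and the norms thus follow from those of the $L_k$.

For $u\le\theta k$ the uniform bound follows from \eqref{lb}. For $u>\theta k>0$ apply Cauchy's formula to \eqref{gf} on the circle $y=-\lambda e^{i\varphi}$. There
\[
\mathrm{Re}\,\frac{-y}{1-y}=\frac\lambda{1+\lambda}-\frac{\lambda(1-\lambda)(1-\cos\varphi)}{(1+\lambda)|1-y|^2}.
\]
Integrating over $\varphi$ gives $e^{-\lambda u/(1+\lambda)}|L_k(u)|\lesssim\lambda^{-k}u^{-1/2}\lesssim\lambda^{-k}k^{-1/2}$. The case $k=0$ is immediate. \hfill$\blacksquare$

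The variational formula for divergence and the bound $e^x\le1+x+x^2$ for $|x|\le1$ show that, for every input $\mu$,
\begin{equation}
t\int(\phi*F)\,d(\mu-\gamma)\le D_\mu+t^2\|F\|_q^2\qquad\text{if }|t|\,\|F\|_\infty\le1. \label{dv}
\end{equation}

{\bf Theorem 1} For fixed $d\ge1$ and $P>0$, as $p\to0$,
\[
\Delta(P,p)\asymp\frac1p\exp\big(-\kappa\,p^{-2/d}\big).
\]

{\bf Proof:} The claim is that $\Delta\asymp m^\nu\lambda^{4m}$. Put $p_n=\tau^\nu/B_n$. Then $p_{n-1}/p_n=1+\nu/n$ and, by Stirling's formula, $m(p_n)=n+O(1)$.

\emph{Achievability}: Take the largest $n$ with $p_{n+1}\ge p$, so that $n=m+O(1)$. For $0\le j\le n$, spread the mass $A_j/\rho(s_j)$ uniformly on the sphere $s=s_j$. Call the resulting measure $\mu_n$. Its atom at the origin is $p_n$. Let
\[
\epsilon_k=\int f_k\,d(\mu_n-\gamma)=\sum_jA_jL_k(2s_j)-\int L_k(2s)\,d\omega .
\]
This is zero for $k\le2n$. Since $\mu_n$ has compact support, $(\mu_n*\phi)/q$ is in $L^2(q)$. Lemma 1 gives
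\begin{equation}
\Big\|\frac{\mu_n*\phi}q-1\Big\|_q^2=(1-\lambda^2)^\nu\sum_{k>2n}\frac{\lambda^{2k}\epsilon_k^2}{b_k}. \label{pars}
\end{equation}

Write $k=2n+1+l$ and suppose first that $0\le l\le\sqrt n$. Divide $L_k(2s)$ by $sR_n(s)^2$. The quotient $Q$ has degree $l$, and the rule is exact on the remainder. So $\epsilon_k=-\int sR_n^2Q\,d\omega$. The rule of order $n+l+1$ has positive weights and is exact on both $sR_n^2Q$ and $sR_n^2$. Hence
\[
|\epsilon_k|\le\nu B_n\max\{|Q(s)|:0\le s\le4(n+l)+2\nu+6\}.
\]
For large $n$ the ellipse $\zeta=n(2+z+1/z)$, $|z|=\lambda^{-1/2}$, surrounds this interval at a distance of order $n$. On the interval,
\[
Q(s)=\frac1{2\pi i}\oint\frac{L_k(2\zeta)}{\zeta R_n(\zeta)^2}\,\frac{d\zeta}{\zeta-s}.
\]
Since $\Xi-\xi\Xi'=\log z$, Taylor's formula in $k$ gives $k\,\Xi(2n\xi/k)=2n\,\Xi(\xi)+(l+1)\log z+O(1)$. By \eqref{outer}, $|L_k(2\zeta)/R_n(\zeta)^2|\lesssim n^{1/2}\lambda^{-l/2}$ on the ellipse. Therefore $|Q|\lesssim n^{-1/2}\lambda^{-l/2}$ and $|\epsilon_k|\lesssim n^{\nu-1/2}\lambda^{-l/2}$. These terms contribute $O(n^\nu\lambda^{4n})$ to \eqref{pars}.

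For $l>\sqrt n$ a rough bound is enough. The rule underestimates the integral of $e^{(1-1/n)s}$, so
\[
\sum_jA_je^{s_j}\lesssim\sum_jA_je^{(1-1/n)s_j}\le n^\nu .
\]
Also $\int L_k(2s)\,d\omega=(-1)^kb_k$ by \eqref{gf}. With \eqref{lb} we get $|\epsilon_k|\lesssim k^{2\nu}$, and these terms contribute $o(\lambda^{4n})$. Thus \eqref{pars} is $O(\chi^2)$, where $\chi=n^{\nu/2}\lambda^{2n}$.

It remains to correct the mass and the power. By the Cauchy--Schwarz inequality with the functions $1$ and $|w|^2-d$, the measure $\mu_n$ has mass $1+O(\chi)$ and second moment $dP+O(\chi)$. Put
\[
\mu=(1-K\chi)\mu_n+\eta_0\delta_0+\eta_1\mathcal N(0,2PI),
\]
where $\eta_0,\eta_1$ are chosen to make the mass $1$ and the second moment $dP$. Both equal $K\chi/2+O(\chi)$, with an implied constant free of $K$. So they are positive for a large fixed $K$. For large $n$, $\mu\{0\}\ge(1-K\chi)p_n\ge p_{n+1}\ge p$.

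The two added components have output variances $1$ and $1+2P$. Both are below $2(1+P)$, so their output densities divided by $q$ lie in $L^2(q)$. By \eqref{gap},
\[
d\,\Delta(P,p)\le D_\mu\le\|(\mu*\phi)/q-1\|_q^2\lesssim\chi^2\asymp m^\nu\lambda^{4m}.
\]

\emph{Converse Part}: Let $\mu$ be any input allowed in \eqref{dc}. Take the smallest $n$ with $p_{n-1}\le p$, so that again $n=m+O(1)$. The function $f=\rho R_n^2$ is nonnegative. Hence
\begin{equation}
\int f\,d(\mu-\gamma)\ge p_{n-1}\tau^{-\nu}B_n^2-B_n=\frac{\nu B_n}n\asymp n^{\nu-1}. \label{excess}
\end{equation}
Write $R_n(s)^2=\sum_{k\le2n}c_kL_k(2s)$. By \eqref{gf}, $L_{2j}^{(2\nu)}=\sum_iB_iL_{2j-i}$. Substituting in \eqref{howell},
\[
0\le c_{2n-l}=\sum_{j:\,0\le2(n-j)\le l}a_ja_{n-j}\frac{B_n}{B_j}B_{l-2(n-j)}\lesssim n^{-1/2}(1+l)^{2\nu+3/2}.
\]
Here we used $a_j/B_j\asymp(j+1)^{-\nu-1/2}$ and $(n+1)/(j+1)\le1+l$.

Now $f=\phi*F$ with $F=\sum_kc_kF_k$. Since $(2n+1)/(2n-l+1)\le1+l$, Lemma 1 and a sum over $l$ give
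\[
\|F\|_q^2\lesssim n^{\nu-2}\lambda^{-4n},\qquad\|F\|_\infty\lesssim n^{-1}\lambda^{-4n}.
\]
For a small constant $\epsilon>0$ we may therefore take $t=\epsilon n\lambda^{4n}$ in \eqref{dv}. With \eqref{excess} this gives $D_\mu\ge(K_1\epsilon-K_2\epsilon^2)n^\nu\lambda^{4n}$ for some constants $K_1,K_2>0$. Fix $\epsilon<K_1/K_2$ and apply \eqref{gap}. \hfill$\blacksquare$

A node that sleeps on a schedule fixed in advance gets the rate $\frac{1-p}2\log(1+\frac P{1-p})$, and its loss is linear in $p$. By Theorem 1, letting the codeword choose the sleeping slots makes the loss smaller than every power of $p$, for any fixed slot length.

\section{Capacity with Processor Energy}
\label{pe}
We now let the node choose how often to sleep. Let $p^*$ be the probability of zero under the maximizer in \eqref{cap}.

{\bf Theorem 2} For all $d\ge1$ and $P,\alpha>0$ we have $p^*>0$. Fix $d$ and $P$, let $\alpha\to0$, and put $\Lambda=\log(1/\alpha)$. Then
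\begin{align*}
p^*&=\Big(\frac{\kappa}{\Lambda+(d+1)\log\Lambda+O(1)}\Big)^{d/2},\\
C&=\frac12\log(1+P-\alpha)+\frac{\alpha p^*}{2(1+P)}\big(1+O(1/\Lambda)\big).
\end{align*}

{\bf Proof:} If $\alpha\ge P$, the constraint forces $p^*>0$. Let $\alpha<P$, and put $P_p=P-\alpha+\alpha p$ and $\delta(p)=\Delta(P_p,p)$. Every input allowed in $C(P_p,p)$ is allowed in \eqref{cap}, and the maximizer of \eqref{cap} is allowed in $C(P_{p^*},p^*)$. Hence
\begin{equation}
C=\max_p\Big[\frac12\log(1+P_p)-\delta(p)\Big], \label{optp}
\end{equation}
and $p^*$ attains the maximum. The first term has a positive slope at $p=0$, while $\delta(p)=o(p)$ by Theorem 1. So $p^*>0$.

Let $M(p)=\kappa p^{-1/\nu}$. Replacing $P$ by $P_p$ changes $\kappa$ by $O(\alpha)$. So Theorem 1 gives $\delta(p)\asymp M(p)^\nu e^{-M(p)}$ for small $p$ with $M(p)\le2\Lambda$. Define $\bar p$ by $M(\bar p)=\Lambda+(d+1)\log\Lambda$. Then $\delta(\bar p)\asymp\alpha\bar p/\Lambda$. Comparing $p^*$ with $\bar p$ in \eqref{optp},
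\begin{equation}
\delta(p^*)\le\delta(\bar p)+a\,\alpha(p^*-\bar p)\qquad\text{for some }a\asymp1. \label{cmp}
\end{equation}

Put $y=M(\bar p)-M(p^*)$. Since $\delta(p^*)\ge0$, \eqref{cmp} gives $p^*\ge\bar p(1-O(1/\Lambda))$. Thus $y$ is bounded below.

It also gives $\delta(p^*)\lesssim\alpha$. As $\Delta$ is nondecreasing in $p$, Theorem 1 shows that $p^*\to0$ and $M(p^*)\ge\Lambda-O(1)$. Hence, if $y>0$, we have $\delta(p^*)\asymp e^y\alpha\bar p/\Lambda$ and $p^*-\bar p\lesssim y\bar p/\Lambda$. Then \eqref{cmp} reads $e^y\lesssim1+y$, so $y$ is bounded above.

This proves the formula for $p^*$ and shows that $\delta(p^*)\asymp\alpha p^*/\Lambda$. Substituting in \eqref{optp} gives the formula for $C$. \hfill$\blacksquare$

\section{Capacity Achieving Distribution}
\label{dist}
In this section $\mu$ is the exact maximizer in \eqref{dc}, and $X$ has law $\mu$. Let $z_0=0$, and let $z_1<z_2<\dots$ be the positive zeros of the Bessel function $J_\nu$. They are simple. Put
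\[
\mathcal J(y)=\Gamma(\nu+1)(2/y)^\nu J_\nu(y),\qquad \ell=\sqrt{P/2}\,\big(p/\Gamma(\nu+1)\big)^{1/d}.
\]
Then $|x|/\ell=2\sqrt{ms}$. Let $\iota(x)$ be the index $j$ for which $\ell z_j$ is nearest to $|x|$, with ties broken downwards.

We need two more classical limits (\cite{szego}, Theorems 8.1.3 and 8.22.1). The Mehler--Heine formula states that
\begin{equation}
R_n\big(y^2/(4n)\big)/B_n\to\mathcal J(y) \label{mh}
\end{equation}
locally uniformly in $\mathbb C$. Fej\'er's formula states that, uniformly on compact subsets of $(0,\infty)$,
\begin{equation}
L_n^{(a)}(s)=\frac{e^{s/2}n^{a/2-1/4}}{\sqrt\pi\,s^{a/2+1/4}}\Big[\cos\Big(2\sqrt{ns}-\frac{a\pi}2-\frac\pi4\Big)+O(n^{-1/2})\Big]. \label{fejer}
\end{equation}
We also use $z_j=(j+\nu/2-1/4)\pi+o(1)$ as $j\to\infty$ (\cite{as}, 9.5.12).

{\bf Theorem 3} For $0<p<1$, $\mu$ consists of an atom $p$ at the origin and uniform distributions on spheres of radii $0<r_1<r_2<\dots$, with positive probabilities $\sigma_1,\sigma_2,\dots$. Fix $d$ and $P$ and let $p\to0$.

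(a) For each fixed $j\ge1$,
\[
\frac{r_j}\ell\to z_j,\qquad\frac{\sigma_j}p\to\frac{2d}{(z_j\mathcal J'(z_j))^2}.
\]

(b) $|X|/\ell-z_{\iota(X)}\to0$ in probability. The total variation distance between the laws of $\iota$ under $\mu$ and under $\gamma$ tends to zero.

{\bf Proof:} There are four steps. The first two find the limit of the Kuhn--Tucker function, whose zeros contain the support. The last two find the masses. Write $D=D_\mu$. By \eqref{gap} and Theorem 1, $D\asymp m^\nu\lambda^{4m}$.

\emph{Step 1: the Kuhn--Tucker function.} Write $\mu=p\delta_0+(1-p)\mu'$. Then $\mu'$ maximizes a concave functional under a single power constraint. The Kuhn--Tucker conditions (\cite{zlg}, Lemma 6, whose proof does not depend on the dimension) give constants $c,c'$ such that
\[
\psi(x)=c+c'|x|^2-D\big(\phi(\cdot-x)\,\|\,\mu*\phi\big)\ge0,
\]
with equality on the support of $\mu'$. Let $V=\log((\mu*\phi)/q)$. Then $\psi=\phi*\Psi$, where $\Psi=V+e_0+e_1|w|^2$ for some constants $e_0,e_1$. Since $\mu$ and $\gamma$ have equal power,
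\[
p\psi(0)-\int\psi\,d\gamma=\int V\,(\mu*\phi-q)\,dw\ge D>0 .
\]
So $\psi(0)\ge D$, and $f=\psi/\psi(0)$ satisfies
\begin{equation}
f\ge0,\qquad f(0)=1,\qquad\int f\,d\gamma\le p. \label{dual}
\end{equation}
The function $f$ is radial and real analytic. Its zeros therefore form a locally finite family of spheres, which proves the first statement.

Next we bound $\Psi$. From $p\phi\le\mu*\phi\le1$ we get $|V(w)|\lesssim\log(1/p)+|w|^2$. Also $\min(V^2,1)\lesssim Ve^V-e^V+1$, and the right side has mean $D$ under $q$. Splitting the integral at $|w|=m$ gives $\|V\|_q^2\lesssim m^4D$, because the outer part is exponentially small in $m^2$.

The polynomial $\psi-\phi*V=e_0+e_1(|x|^2+d)$ has $L^1(\gamma)$ norm at most $\psi(0)+\|V\|_q$. So $|e_0|+|e_1|\lesssim\psi(0)+\|V\|_q$. Therefore
\begin{equation}
\|\Psi/\psi(0)\|_q\lesssim m^2D^{-1/2}\lesssim m^2\lambda^{-2m}. \label{psib}
\end{equation}

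\emph{Step 2: its limit.} Put $t=x/\sqrt{\tau P}$ and $v(t)=f(x)e^{-|x|^2/(2P)}$. Expand $\Psi/\psi(0)$ in the $F_k$ and convolve with $\phi$. This can be done term by term because $\phi(\cdot-x)/q\in L^2(q)$. We obtain $v=\sum_kv_k$, where $v_k$ is a multiple of $e^{-|t|^2/2}L_k(|t|^2)$. The latter function has squared norm $\pi^\nu b_k$ in $L^2(\mathbb R^d)$. By Lemma 1 and \eqref{psib},
\[
\|v_k\|_2\lesssim m^2\lambda^{k-2m}.
\]

Each $v_k$ is an eigenfunction of $-\nabla^2+|t|^2$ with eigenvalue $4k+d$. If $g$ is a combination of eigenfunctions with eigenvalues at most $\mathcal E$, then $\|\nabla g\|_2^2\le\mathcal E\|g\|_2^2$, and its partial derivatives involve eigenvalues at most $\mathcal E+2$. So its tensor $\partial^ig$ of derivatives of order $i$ satisfies $\|\partial^ig\|_2^2\le(\mathcal E+2i)^i\|g\|_2^2$.

Apply this to $\sum_{k\le2m+\sqrt m}v_k$ and to each remaining $v_k$. For the rescaled function
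\[
U(y)=v(y/\sqrt{2m})=f(\ell y)e^{-\ell^2|y|^2/(2P)}
\]
we get, for each fixed $i$,
\begin{equation}
\|\partial^iU\|_2\le(2^i+o(1))\|U\|_2+o(1). \label{bern}
\end{equation}
By \eqref{dual}, $U\ge0$, $U(0)=1$ and
\[
\int U\le(4\pi)^\nu\Gamma(\nu+1)=(2\pi)^d/|\mathbb B|,
\]
where $\mathbb B$ is the unit ball. Nash's inequality $\|U\|_2^{1+2/d}\lesssim\|U\|_1^{2/d}\|\nabla U\|_2$ and \eqref{bern} show that $\|U\|_2$ is bounded. So $U$ is bounded in every Sobolev space.

Along a subsequence, $U$ thus converges locally in $C^2$ to a radial function $U_\infty\ge0$ with $U_\infty(0)=1$ and $\int U_\infty\le(2\pi)^d/|\mathbb B|$. By \eqref{bern}, $2^{-i}\|\partial^iU_\infty\|_2$ is bounded in $i$. Hence the Fourier transform of $U_\infty$ vanishes outside $2\mathbb B$.

On a line through the origin, $U_\infty$ is even, bounded, nonnegative and entire of exponential type at most $2$. By Akhiezer's factorization theorem (\cite{boas}, Section 7.5) it equals $|g|^2$ with $g$ entire of type at most $1$. Since $|g|^2$ is even, $|g|^2=|g_e|^2+|g_o|^2$, where $g_e$ and $g_o$ are the even and odd parts of $g$. By the Paley--Wiener theorem, $y\mapsto g_e(|y|)$ has its spectrum in $\mathbb B$. Fourier inversion and the Cauchy--Schwarz inequality give
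\[
1=|g_e(0)|^2\le\frac{|\mathbb B|}{(2\pi)^d}\int|g_e(|y|)|^2dy\le\frac{|\mathbb B|}{(2\pi)^d}\int U_\infty\le1 .
\]
Equality forces $g_o=0$ and a Fourier transform that is constant on $\mathbb B$. Thus $U_\infty(y)=\mathcal J(|y|)^2$, for every such subsequence.

The function $\mathcal J^2$ is positive away from $z_1,z_2,\dots$ and has a positive second derivative at each of them. On a bounded range of radii, the zeros of $U$ therefore approach these points. Near each of them there is at most one zero, since the profile of $U$ is nonnegative and strictly convex there.

\emph{Step 3: the inner spheres.} Let $n=\lfloor m-\log^2m\rfloor$. For $k\le2n$ use \eqref{dv} with $F=F_k$ and $t=\pm\epsilon\lambda^{2m+k}$, where $\epsilon$ is a small constant. This gives
\[
\Big|\int f_k\,d(\mu-\gamma)\Big|\lesssim m^\nu\lambda^{2m-k}.
\]
Let $g=\sum_{k\le2n}c_kL_k(2s)$ be nonnegative on $[0,\infty)$. Then $c_k=2^\nu b_k^{-1}\int g(s)L_k(2s)e^{-s}d\omega$, so $|c_k|\lesssim\sqrt m\int g\,d\omega$ by \eqref{lb}. Summing over $k$,
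\begin{equation}
\int\rho g\,d\mu=(1+O(1/m))\int g\,d\omega, \label{aq}
\end{equation}
uniformly in $g$. Take $g=R_n^2$ and subtract the contribution $B_np/p_n$ of the origin. Since $p/p_n=1-O(m^{-1}\log^2m)$,
\begin{equation}
\int_{x\ne0}\rho R_n^2\,d\mu\lesssim B_n\,m^{-1}\log^2m. \label{off}
\end{equation}

Next take
\[
g_j(s)=\frac{s\,R_n(s)^2}{s_jR_n'(s_j)^2(s-s_j)^2}.
\]
This polynomial is $1$ at $s_j$ and $0$ at the other nodes, so $\int g_j\,d\omega=A_j$. Fix $j$. By \eqref{mh} and \eqref{wts},
\[
2\sqrt{ms_j}\to z_j,\qquad A_jB_n\to\frac{2d}{(z_j\mathcal J'(z_j))^2}.
\]
Fix a small $\epsilon>0$. On $|s-s_j|>\epsilon s_j$ we have $g_j\lesssim R_n^2/B_n^2$, and $g_j(0)=0$. By \eqref{off}, this region contributes $o(A_j)$ to $\int\rho g_j\,d\mu$. By \eqref{aq}, the window $|s-s_j|\le\epsilon s_j$ then contributes $(1+o(1))A_j$.

So the window contains a sphere of $\mu$, and by Step 2 only one. On this sphere $g_j\to1$ and $\tau^\nu\rho\to1$. Its mass is therefore $(1+o(1))\tau^\nu A_j$. Since $\tau^\nu/B_n=(1+o(1))p$, part (a) follows.

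\emph{Step 4: the remaining mass.} Fix $\epsilon\in(0,1)$. As $D\to0$, the output law converges in total variation. Dividing characteristic functions shows that $\mu$ converges weakly to $\gamma$. Choose a compact interval $S\subset(0,\infty)$ with $\mu\{s\notin S\}<\epsilon$ for all small $p$. On $S$ we have $2\sqrt{ns}=|x|/\ell+o(1)$. So \eqref{fejer} and \eqref{off} give
\[
\int_{s\in S}\cos^2\Big(\frac{|x|}\ell-\frac{\nu\pi}2-\frac\pi4\Big)d\mu\lesssim\frac{\log^2m}{\sqrt m}+o(1)\to0 .
\]
In this range the zeros of the cosine are within $o(1)$ of the $z_j$. This proves the first claim of (b).

Now apply \eqref{fejer} also to $R_n'=-L_{n-1}^{(\nu+1)}$. Uniformly on a neighborhood of $S$ we obtain three facts.
\begin{itemize}
\item Each cell $\{\iota=i\}$ contains exactly one node $s_j$, and $2\sqrt{ms_j}=z_i+o(1)$.
\item By the mean value theorem, $g_j\ge\cos^2\epsilon-o(1)$ where $\big||x|/\ell-z_i\big|\le\epsilon$.
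\item By \eqref{wts}, $A_j=(1+o(1))\,\pi\sqrt{s_j/m}\;s_j^{\nu-1}e^{-s_j}/\Gamma(\nu)$. The cell has length $(1+o(1))\pi\sqrt{s_j/m}$ in $s$, so $A_j/\rho(s_j)=(1+o(1))\gamma\{\iota=i\}$.
\end{itemize}
With \eqref{aq} these give
\[
\mu\big\{\big||x|/\ell-z_i\big|\le\epsilon\big\}\le(1+\tan^2\epsilon+o(1))\,\gamma\{\iota=i\}.
\]
The mass of $\mu$ outside all these sets is at most $\epsilon+o(1)$. Hence
\[
\sum_i\big(\mu\{\iota=i\}-\gamma\{\iota=i\}\big)^+\le\epsilon+\tan^2\epsilon+o(1),
\]
and $\epsilon$ was arbitrary. \hfill$\blacksquare$

The maximizer of \eqref{cap} is the maximizer of $C(P_{p^*},p^*)$, and $P_{p^*}=P+O(\alpha)$. Since our estimates are locally uniform in $P$, Theorem 3 also describes this input as $\alpha\to0$, with $p=p^*$.

\subsection{Example 1}
For $d=1$ we have $\kappa=\pi\theta\tanh\theta$, which is about $3.58$ at an SNR of $0$ dB. It exceeds the exponent $\pi\log\cosh\theta$ obtained from \cite{wv}, which is about $2.18$ there. Also $\mathcal J(y)=\sin y/y$. The mass points approach the lattice of spacing $p\sqrt{2\pi P}$ and carry Gaussian weights. So the optimal signaling is asymptotically equally spaced amplitude modulation with Gaussian shaping, and the node sleeps whenever the middle level is selected.

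For a complex symbol, $d=2$, the loss is of order $p^{-1}\exp(-4\theta\tanh\theta/p)$. The optimal input lies on rings with radii asymptotic to $z_j\sqrt{Pp/2}$, where $z_j\approx3.83,\ 7.02,\ 10.17,\dots$. Their probabilities are asymptotic to $p/J_0(z_j)^2$.

\section{Capacity with Inefficient Storage}
\label{ineff}
We finally consider the Harvest-Use-Store architecture of \cite{rsv}, with $d=1$, $\alpha=0$ and no leakage. The node needs $X_k^2\le E_k+Y_k$. Only a fraction $\beta_1=1-\eta$ of any surplus is stored, so
\[
E_{k+1}=E_k+Y_k-X_k^2-\eta(Y_k-X_k^2)^+ .
\]
Let $C_{HUS}$ be the capacity. It is conjectured in \cite{rsv} to equal $\frac12\log(1+c)$, where $\beta_1E[(Y-c)^+]=E[(c-Y)^+]$.

{\bf Theorem 4} Fix a stationary ergodic harvest with mean $P\in(0,\infty)$, and let $G\sim\mathcal N(0,P)$ be independent of $Y$. As $\eta\to0$,
\[
C_{HUS}=\frac12\log(1+P)-\frac{\eta\,E[(Y-G^2)^+]}{2(1+P)}+o(\eta).
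\]
In particular $C_{HUS}<\frac12\log(1+c)$ for all small $\eta>0$.

{\bf Proof:} \emph{Achievability}: Use an \emph{iid} Gaussian codebook of variance $P-\eta(E[(Y-G^2)^+]+\epsilon)$, with $\epsilon>0$ arbitrary. For small $\eta$ the increments of the buffer have a positive mean. An initial silent period then suffices, as in Section \ref{model}.

\emph{Converse Part}: For a code of length $n$, let $(X,Y,W)$ be the input, harvest and output at a uniformly chosen time. Since the buffer is nonnegative, $P-E[X^2]\ge\eta E[(Y-X^2)^+]$. Give the harvest to the decoder. By Fano's inequality, the rate is at most, up to a vanishing term,
\[
h(W|Y)-h(N)\le\frac12\log(1+P)-\frac{\eta E[(Y-X^2)^+]}{2(1+P)}-D(P_{WY}\|q\times P_Y).
\]
Here we used \eqref{gap} conditionally on $Y$.

Take codes with small error probability and rates within $\eta^2$ of capacity, and let $\eta\to0$. By achievability the divergence is $O(\eta)$. Dividing characteristic functions shows that $(X,Y)$ converges in law to $(G,Y)$. Hence $\liminf E[(Y-X^2)^+]\ge E[(Y-G^2)^+]$, which proves the expansion.

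The conjectured power satisfies $c=P-\eta E[(Y-c)^+]=P-\eta E[(Y-P)^+]+O(\eta^2)$. For each $y>0$ the function $t\mapsto(y-t)^+$ is convex and is not affine on $(0,\infty)$. So Jensen's inequality is strict, and $E[(Y-G^2)^+]>E[(Y-P)^+]$. \hfill$\blacksquare$

The level $c$ balances the buffer when every symbol has energy $c$. A good code has fluctuating symbol energies, and these fluctuations pass through the lossy buffer.

\section{Conclusions}
\label{concl}
At a fixed SNR and slot length, we have found the capacity lost to a small sleep probability up to a constant factor. For small processing energy this gives the optimal sleep probability and the gain from sleeping. In both limits the optimal input is described by the zeros of a Bessel function. We have also shown that the rate conjectured for inefficient storage is not achievable when there is no leakage and the storage loss is small. The constant factor in Theorem 1, the regime of growing SNR or slot length, and the capacity under general storage losses are not determined here.

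\end{document}
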